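# The Price of Conditioning in Inverse Problems with a Noisy Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the eigenvalues of an operator are measured with error, Rochet proposed to compare estimators with the best binary filter given the realized errors. He showed that a threshold estimator matches this conditional oracle, up to a logarithm, on average over the errors. We ask within which factor the oracle can be matched for the errors that actually occurred, outside an event of probability $\delta$. For Gaussian errors, the best factor is equivalent to $\delta^{-1}\sqrt{\log(1/\delta)/(8\pi)}$ as $\delta\to0$, uniformly in the dimension $n$. It is attained by a Tikhonov filter tuned below the noise level, and by no cut-off on the eigenvalues. We also determine the best failure probability, up to constants, for every bounded symmetric unimodal error density $p$. A dimension-free inequality exists if and only if $p(t)=O(t^{-4})$. Finally, if one measurement of the operator must serve for all signals simultaneously, the best Gaussian factor grows like $n\sqrt{\log n}$, and we find its exact constant.

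**Keywords:** Inverse problems; noisy operator; conditional oracle inequalities; Tikhonov regularization; thresholding

**Subject classification:** 62G05, 62C20

## 1 Introduction

We wish to estimate a signal $x$ from a noisy image under a linear operator whose singular vectors are known and whose eigenvalues $b_i$ have to be measured. In the singular bases, the observations are
$$y_i=b_ix_i+\varepsilon_i,\qquad \hat b_i=b_i+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
We call $\hat b$ the *calibration*. Division by $\hat b_i$ is unstable when this number is small, and the usual remedy is to discard the corresponding coordinate. The cut-off is placed at the noise level in [8] and [6], and slightly above it in [1]. Operators with unknown singular vectors are treated in [4], [5] and, with ridge penalties and deviation bounds, in [10]. The benchmarks in these works do not depend on the realized error in the operator.

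A calibration is often performed only once, so that the relevant risk is conditional on $\xi$. This point of view is due to Rochet [9]. He introduced the *conditional oracle*, which selects the set of coordinates with the smallest risk given $\xi$. His Theorem 4.1 bounds the conditional risk of a threshold estimator by a logarithmic multiple of the oracle risk, plus residual terms. One of these is the whole energy of $x$ on the eigenvalues below a multiple of the noise level. This term is compared with the oracle risk only after integration over $\xi$ (Corollary 4.2 in [9]). A user who holds one calibration is thus not told how likely it is that the estimator is close to the oracle for that calibration.

In this paper, we determine the smallest probability with which an estimator misses the conditional oracle by a given factor $K$. The question has the same form as training-conditional validity in prediction [11]. To our knowledge, it has not been considered for the oracle of [9].

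The answer comes from a conflict between two rare events. A small eigenvalue may be measured very accurately, in which case the oracle inverts it. A large eigenvalue may be measured near zero, in which case the oracle discards it. Both events produce the same value of $\hat b_i$. A fixed cut-off suffers from the first event and plain inversion from the second, and both need $K$ at least of order $\delta^{-2}$ to reach confidence $1-\delta$. For Gaussian errors, we show that the optimal factor is close to the square root of this value. For heavy-tailed errors, the coordinates interact and the optimal factor can be a power of $n$, even when the variance is finite.

Section 2 states the problem. Section 3 defines the estimator and gives matching upper and lower bounds for a given signal. Section 4 deals with guarantees that hold for all signals at once. The proofs are in the Appendix.

## 2 Problem setting

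In model (1), the signal $x\in\mathbb R^n$ and the non-zero numbers $b_i$ are arbitrary. In particular, the order of the eigenvalues is unknown. The $\varepsilon_i$ are centered with known variance $\sigma^2/n>0$, and need not be independent. We make two assumptions, of which the first is that of [9].

**A1.** There are $\kappa,\beta>0$ such that $\mathbb P(n\varepsilon_i^2/\sigma^2>t)\le\kappa e^{-t/\beta}$ for all $t>0$ and all $i$.

**A2.** The $\xi_i$ are i.i.d. and independent of $\varepsilon$. Their density $p$ is known, even, bounded, continuous at $0$ and non-increasing on $[0,\infty)$.

Both are in force throughout. The letters $c,C$ denote positive constants depending only on $p$, and $\asymp$ denotes equality up to such constants. We write $\mathbb E_\xi$ for expectation with $\xi$ held fixed.

Set $\tilde y_i=y_i/\hat b_i$ and $\hat\sigma_i^2=\sigma^2/(n\hat b_i^2)$. For $m\subset\{1,\dots,n\}$, let $\hat x_m$ have coordinates $\tilde y_i\mathbf 1\{i\in m\}$. The conditional risk of an estimator $\hat x$ and that of the conditional oracle are
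$$L=\mathbb E_\xi\|\hat x-x\|^2,\qquad R=\min_m\mathbb E_\xi\|\hat x_m-x\|^2=\sum_{i=1}^n\min\Big\{x_i^2,\ \hat\sigma_i^2+\frac{\xi_i^2x_i^2}{\hat b_i^2}\Big\}.$$

Even with a known operator, selecting coordinates has a logarithmic cost [3], [9]. To keep this cost apart from that of the calibration, we allow the remainder
$$r=\sqrt{\big(1+4\beta\log_+(n^2\|x\|^2)\big)V}+\sqrt{\kappa\beta/n},\qquad V=\sum_{i=1}^n\min\{x_i^2,\hat\sigma_i^2\}.$$
For $K\ge1$, the inequality under study is
$$\sqrt L\le\sqrt{KR}+r. \tag{$I_K$}$$
Its validity is an event determined by $\xi$. Since $V\le R$, it implies
$$L\le3\big(K+1+4\beta\log_+(n^2\|x\|^2)\big)R+\frac{3\kappa\beta}{n}.$$
This has the form of Theorem 4.1 in [9], without the residual terms due to the operator.

We define the minimax failure probability and the *price of conditioning* by
$$\Delta_n(K)=\inf_{\hat x}\ \sup_{b,x}\ \mathbb P\big((I_K)\text{ fails}\big),\qquad K_n(\delta)=\inf\{K\ge1:\Delta_n(K)\le\delta\}.$$
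The first infimum is over all measurable functions of $(y,\hat b)$. These may depend on $K$ and on the noise distributions, and need not act coordinatewise.

## 3 Conditional guarantees for a given signal

### 3.1 Thresholded Tikhonov regularization

For $a>0$, define the estimator $\hat x^a$ by
$$\hat x_i^a=\lambda_i\operatorname{sign}(\tilde y_i)\,(|\tilde y_i|-t_i\hat\sigma_i)_+,\qquad \lambda_i=\frac{\hat b_i^2}{\hat b_i^2+a^2},\qquad t_i^2=\beta\log_+(n^2\hat\sigma_i^2).$$
The soft threshold controls $\varepsilon$, and its level is that of [9] up to a constant. The filter $\lambda_i$ controls $\xi$. It replaces $1/\hat b_i$ by $\hat b_i/(\hat b_i^2+a^2)$, which is a classical estimator of a reciprocal when $a$ is the noise level [12]. Here $a$ will be chosen according to the desired confidence.

### 3.2 Oracle inequalities

We begin with light tails, for which the answer is asymptotically exact. Let
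$$Q(K)=\sup\{B\ge0:\ p(B)\ge p(0)/\sqrt K\}.$$

**Theorem 3.1.** *If $p$ is log-concave, then as $K\to\infty$, uniformly in $n$,*
$$\Delta_n(K)\sim\frac{p(0)Q(K)}{2K}.$$
*This is attained by $\hat x^a$ with a parameter $a\sim Q(K)/(2\sqrt K)$ that does not depend on $n$.*

*Remark 1.* For $\mathcal N(0,s^2)$ errors, $Q(K)=s\sqrt{\log K}$. As $\delta\to0$, the price and the corresponding parameter satisfy
$$K_n(\delta)\sim\frac1\delta\sqrt{\frac{\log(1/\delta)}{8\pi}},\qquad a^2\sim s^2\delta\sqrt{\frac\pi2\log\frac1\delta}.$$
Higher confidence therefore calls for less regularization. For Laplace errors, $\Delta_n(K)\sim(\log K)/(8K)$. For uniform errors, $\Delta_n(K)\sim1/(4K)$.

*Remark 2.* All our lower bounds are obtained at high signal-to-noise ratio, and do not depend on the particular form of $r$. They only use that $r$ is negligible compared with $\|x\|$ in that regime. The lower bound in Theorem 3.1 involves a single coordinate, so it remains true when the order of the eigenvalues is known. The bounds that depend on $n$ use unordered spectra.

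The shape of the filter matters. A *cut-off estimator at level $\tau\ge0$* sets $\hat x_i=0$ if $|\hat b_i|\le\tau$. Otherwise it applies to $\tilde y_i$ a hard or soft threshold depending only on $\hat b$. The estimator of [9] is of this kind.

**Proposition 3.2.** *For a cut-off estimator at a fixed level $\tau\ge0$, the worst-case probability that $(I_K)$ fails is at least $c_{p,\tau}K^{-1/2}$, with $c_{p,\tau}>0$. If $p$ is log-concave and $\tau$ may depend on $K$, this probability is at least $(4-o(1))\Delta_n(K)$ as $K\to\infty$.*

For a general density, the answer involves
$$\Phi(B)=\mathbb E\min\{1,\xi_1^2/B^2\},\qquad \Lambda_n(K)=\sup_{B>0}\ \max_{1\le k\le n}\ \frac{B\min\{1,\ k\sqrt K\,p(B)\}}{\sqrt{1+k\Phi(B)}}.$$
The supremum is finite because $Bp(B)\le1/2$.

**Theorem 3.3.** *For all $n\ge1$ and $K\ge1$,*
$$\Delta_n(K)\asymp\min\Big\{1,\frac{\Lambda_n(K)}K\Big\}.$$
*The upper bound is attained by $\hat x^a$ with $a=8\Lambda_n(K)/\sqrt K$.*

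*Remark 3.* The pair $(B,k)$ describes a least favorable operator, with $k$ eigenvalues equal to $B$. Increasing $k$ makes it more likely that one of them is measured near zero. It also increases the oracle risk, which accounts for the denominator.

**Corollary 3.4.** *If $\sup_{t}t^4p(t)<\infty$, then $\sup_n\Delta_n(K)\le CK^{-3/4}$. Otherwise, $\liminf_{n\to\infty}\Delta_n(K)\ge c$ for every $K\geq 1$.*

For a dimension-free price, the sub-Gaussian condition imposed on $\xi$ in [9] is thus far from necessary, while a finite variance is not sufficient. The next result shows what happens on both sides of the boundary.

**Corollary 3.5.** *Let $p$ be the Student density with $\nu>0$ degrees of freedom, $\nu\ne2$. There is $\delta_0>0$ such that, for all $n$ and all $\delta\le\delta_0$,*
$$K_n(\delta)\asymp\min\Big\{\big(n^2\delta^{-2\nu-2}\big)^{\frac1{2\nu+1}},\,H\Big\},\qquad H=\begin{cases}\delta^{-\frac{2\nu-2}{2\nu-3}}&\text{if }\nu\ge3,\\[2pt] n^{\frac{3-\nu}{2\nu}}\,\delta^{-\frac{\nu+1}\nu}&\text{if }2<\nu<3,\\[2pt] \big(n\,\delta^{-2\nu-2}\big)^{\frac2{3\nu+2}}&\text{if }\nu<2.\end{cases}$$

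For instance, with Cauchy errors and a fixed $\delta\le\delta_0$, the price is of order $n^{2/5}$.

## 4 One calibration for all signals

In Section 3, the exceptional set of calibrations may depend on $x$. If an instrument is calibrated once and then used on many signals, one may prefer a single event on which the inequality holds for all of them. Accordingly, let
$$\bar\Delta_n(K)=\inf_{\hat x}\ \sup_b\ \mathbb P\big((I_K)\text{ fails for some }x\in\mathbb R^n\big),$$
with outer probability if needed. Let $\bar K_n(\delta)$ be the corresponding price.

**Theorem 4.1.** *For all $n\ge1$ and $K\ge1$,*
$$\bar\Delta_n(K)\asymp\min\Big\{1,\frac{n\Lambda_1(K)}K\Big\},$$
*and the upper bound is attained by $\hat x^a$ with $a=8\Lambda_1(K)/\sqrt K$. If $p$ is log-concave, then as $K\to\infty$, uniformly in $n$,*
$$-\log\big(1-\bar\Delta_n(K)\big)\sim\frac{n\,p(0)Q(K)}{2K},$$
*and this is attained by the estimator of Theorem 3.1.*

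For Gaussian errors and any fixed $\delta\in(0,1)$, it follows that
$$\bar K_n(\delta)\sim\frac{n}{-\log(1-\delta)}\sqrt{\frac{\log n}{8\pi}}\qquad(n\to\infty).$$
Hence no estimator satisfies $(I_K)$ with a logarithmic factor for all signals at once, except on an event whose worst-case probability tends to zero.

## 5 Appendix

### 5.1 Technical lemmas

Write $T=\sqrt K$ and $\|v\|_x^2=\sum_ix_i^2v_i^2$. Define
$$\rho_i=\min\{1,|\xi_i/\hat b_i|\},\qquad \ell_i=|1-\lambda_ib_i/\hat b_i|.$$
These are the relative errors of the oracle and of the Tikhonov filter when there is no noise in $y$. Clearly $R\ge\|\rho\|_x^2$. Moreover,
$$\frac12\min\Big\{1,\frac{|\xi_i|}{|b_i|}\Big\}\le\frac{|\xi_i|}{|b_i|+|\xi_i|}\le\rho_i\le2\min\Big\{1,\frac{|\xi_i|}{|b_i|}\Big\}, \tag{2}$$
so that $\Phi(|b_i|)/4\le\mathbb E\rho_i^2\le4\Phi(|b_i|)$. We shall use that $\Phi$ is non-increasing, that $B^2\Phi(B)$ is non-decreasing, and that $\mathbb P(|\xi_1|\le h)\ge c\min\{1,h\}$.

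The first lemma removes the noise in $y$, using the shrinkage property of soft thresholding as in [2].

**Lemma 5.1.** *For every calibration with non-zero entries, the estimator $\hat x^a$ satisfies $\sqrt L\le\|\ell\|_x+r$.*

*Proof.* Write $\tilde y_i=u_i+\hat\sigma_i\zeta_i$, where $u_i=b_ix_i/\hat b_i$ and $\zeta_i^2=n\varepsilon_i^2/\sigma^2$. Let $\zeta_i'$ be the projection of $\zeta_i$ on $[-t_i,t_i]$, and let $u_i'$ be the result of soft thresholding $u_i+\hat\sigma_i\zeta_i'$ at level $t_i\hat\sigma_i$.

The number $u_i'$ lies between $0$ and $u_i$, and $|u_i'-u_i|\le2t_i\hat\sigma_i$. Hence $|\lambda_iu_i'-x_i|$ is at most $\max\{|x_i|,\ell_i|x_i|\}$, and also at most $\ell_i|x_i|+2t_i\hat\sigma_i$. Since soft thresholding is 1-Lipschitz,
$$|\hat x_i^a-x_i|\le\ell_i|x_i|+\min\{|x_i|,2t_i\hat\sigma_i\}+\hat\sigma_i(|\zeta_i|-t_i)_+.$$
Separating the cases $\hat\sigma_i\le|x_i|$ and $\hat\sigma_i>|x_i|$ gives
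$$\min\{x_i^2,4t_i^2\hat\sigma_i^2\}\le\big(1+4\beta\log_+(n^2\|x\|^2)\big)\min\{x_i^2,\hat\sigma_i^2\}.$$
By A1,
$$\hat\sigma_i^2\,\mathbb E_\xi(|\zeta_i|-t_i)_+^2\le\hat\sigma_i^2\,\mathbb E_\xi(\zeta_i^2-t_i^2)_+\le\kappa\beta\hat\sigma_i^2e^{-t_i^2/\beta}\le\kappa\beta/n^2.$$
Minkowski's inequality completes the proof. ∎

The next lemma isolates the two rare events described in the introduction.

**Lemma 5.2.** *For $\theta\ge2$, we have $\ell_i\le(\theta+1)\rho_i+\alpha_i+\gamma_i$, where*
$$\alpha_i=\frac{2a}{|b_i|+a}\,\mathbf 1\Big\{|\xi_i|<\frac a{2\theta}\Big\},\qquad \gamma_i=\frac{|b_i|}{(\hat b_i^2+a^2)^{1/2}}\,\mathbf 1\Big\{|b_i|>2a\theta,\ |\hat b_i|<\frac{|b_i|}\theta\Big\}.$$

*Proof.* We drop the index. Suppose first that $|\xi|<|\hat b|$. Then
$$\ell=|1-\lambda+\lambda\xi/\hat b|\le(1-\lambda)+\rho.$$
If $|\xi|\ge a/(2\theta)$, then $1-\lambda\le a/(2|\hat b|)\le\theta\rho$. Otherwise $|b|+a\le|\hat b|+5a/4\le2(\hat b^2+a^2)^{1/2}$, so that $1-\lambda\le a(\hat b^2+a^2)^{-1/2}\le\alpha$.

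Suppose now that $|\xi|\ge|\hat b|$. Then $\rho=1$ and $\ell\le1+|b\hat b|/(\hat b^2+a^2)$. The last fraction is bounded by each of $|b|/(2a)$, $|b/\hat b|$ and $|b|(\hat b^2+a^2)^{-1/2}$. It is therefore at most $\theta+\gamma$. ∎

If $T=\theta+1+2\omega$ with $\omega>0$, Lemmas 5.1 and 5.2 give, for the estimator $\hat x^a$,
$$\mathbb P\big((I_K)\text{ fails}\big)\le\mathbb P(\|\ell\|_x>T\|\rho\|_x)\le\mathbb P(\|\alpha\|_x>\omega\|\rho\|_x)+\mathbb P(\|\gamma\|_x>\omega\|\rho\|_x). \tag{3}$$
A union bound on the first term would lose a factor $n$. We use instead a symmetry argument, of the kind familiar from averaging proofs for intersecting families (compare [7]).

**Lemma 5.3.** *If $2\le\omega\le\theta$ and $4p(0)a<\omega$, then*
$$\mathbb P(\|\alpha\|_x>\omega\|\rho\|_x)\le\frac{p(0)a/\theta}{1-4p(0)a/\omega}.$$

*Proof.* The sets $J_0=\{|t|<a/(2\theta)\}$ and $J=\{|t|\ge2a/\omega\}$ are disjoint. Their probabilities under $p$ satisfy $0<q\le p(0)a/\theta$ and $q'\ge1-4p(0)a/\omega$, respectively. Choose $N=\lfloor q'/q\rfloor$ disjoint subsets $J_1,\dots,J_N$ of $J$, each of probability $q$. The variables
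$$W_j=\sum_i\frac{4a^2x_i^2}{(|b_i|+a)^2}\,\mathbf 1\{\xi_i\in J_j\},\qquad j=0,\dots,N,$$
are exchangeable, and $W_0=\|\alpha\|_x^2$.

If $\xi_i\in J$, then (2) and $\omega\ge2$ give $\omega\rho_i\ge2a/(|b_i|+a)$. Thus $W_j\le\omega^2\|\rho\|_x^2$ for $j\ge1$. On the event under consideration, $W_0$ is strictly larger than all the other $W_j$. This has probability at most $1/(N+1)\le q/q'$. ∎

**Lemma 5.4.** *Let $v_1,\dots,v_n\ge0$. Set $B_i=(1-1/\theta)|b_i|$ and $D=\{i:|b_i|>\theta\max(2a,v_i)\}$. With $\max\emptyset=0$,*
$$\mathbb P(\|\gamma\|_x>\omega\|\rho\|_x)\le2\sum_{i=1}^nv_i\,p(B_i)+\frac{64\pi}{\omega^2}\max_{i\in D}\Gamma_i,\qquad \Gamma_i=\frac{B_i^2\,p(B_i)}{\Phi(B_i)\max(a,v_i)}.$$

*Proof.* We may assume $x\ne0$. On $\{|\hat b_i|<|b_i|/\theta\}$ we have $|\xi_i|>B_i>|\hat b_i|$. On this set, $\rho_i=1$ and the density of $\hat b_i$ is at most $p(B_i)$.

Put $\gamma_i'=\gamma_i\mathbf 1\{|\hat b_i|>v_i\}$. Then $\mathbb P(\gamma_i'\ne\gamma_i)\le2v_ip(B_i)$, and $\gamma_i'=0$ for $i\notin D$. Since $|b_i|\le2B_i$,
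$$\mathbb E\gamma_i'^2\le b_i^2\,p(B_i)\int_{|z|>v_i}\frac{dz}{z^2+a^2}\le\frac{4\pi B_i^2p(B_i)}{\max(a,v_i)},\qquad \mathbb E\rho_i^2\ge\frac{\Phi(B_i)}{16}.$$
Hence $\mathbb E\gamma_i'^2\le\Gamma\,\mathbb E\rho_i^2$ for all $i$, with $\Gamma=64\pi\max_{i\in D}\Gamma_i$.

The sum $S_i=\sum_{j\ne i}x_j^2\rho_j^2$ is independent of $\xi_i$, and $\rho_i=1$ whenever $\gamma_i'\ne0$. For $x_i\ne0$, it follows that
$$\mathbb E\frac{x_i^2\gamma_i'^2}{\|\rho\|_x^2}=\mathbb E\gamma_i'^2\ \mathbb E\frac{x_i^2}{x_i^2+S_i}\le\Gamma\,\mathbb E\frac{x_i^2\rho_i^2}{x_i^2+S_i}\le\Gamma\,\mathbb E\frac{x_i^2\rho_i^2}{\|\rho\|_x^2}.$$
Summing over $i$ gives $\mathbb E(\|\gamma'\|_x^2/\|\rho\|_x^2)\le\Gamma$. We conclude by Markov's inequality. ∎

As in the minimax lower bound of [6], we next compare pairs of operators and signals with the same image. For $m\subset\{1,\dots,n\}$ and $M>0$, let $x(b,m,M)$ have coordinates $Mb_i^{-1}\mathbf 1\{i\in m\}$. For $z$ with non-zero entries, set
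$$d_m(b,z)^2=\sum_{i\in m}b_i^{-2}\min\{1,(z_i-b_i)^2/z_i^2\}.$$

**Lemma 5.5.** *Suppose that, at $\hat b=z$, an estimator satisfies $(I_K)$ for both $(b,x(b,m,M))$ and $(b',x(b',m,M))$. Then*
$$\Big(\sum_{i\in m}(1/b_i-1/b_i')^2\Big)^{1/2}\le T\,d_m(b,z)+T\,d_m(b',z)+o(1)\qquad(M\to\infty).$$
*The term $o(1)$ is uniform when $|b_i|,|b_i'|,|z_i|$, $i\in m$, are bounded away from zero.*

*Proof.* In both cases $y_i=M\mathbf 1\{i\in m\}+\varepsilon_i$, so $\hat x(y,z)$ is the same random vector. By the triangle inequality in $L^2$, the distance between the two signals is at most the sum of the two values of $\sqrt L$. For the first pair,
$$\sqrt R\le Md_m(b,z)+\Big(\sum_{i\in m}\hat\sigma_i^2\Big)^{1/2},\qquad V\le\sum_{i\in m}\hat\sigma_i^2,$$
so that $r=O(\sqrt{\log M})$. The same holds for the second pair. Apply $(I_K)$ twice and divide by $M$. ∎

**Lemma 5.6.** *Let $0<h<\tau<\tau'$ and $B>0$ satisfy $p(B)>0$ and*
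$$\frac1{\tau'}>\frac{T+1}B+\frac{Th}{\tau(\tau-h)}. \tag{4}$$
*Set*
$$w=\frac{2hp(0)}{(\tau'-\tau)p(B)},\qquad q=\frac{\mathbb P(|\xi_1|\le h)}{1+w}.$$
*Then $\Delta_n(K)\ge q$ and $\bar\Delta_n(K)\ge1-(1-q)^n$.*

*Proof.* Draw the $b_i$ independently, equal to $B$ with probability $w/(1+w)$ and uniform on $[\tau,\tau']$ otherwise. The event $E_i=\{b_i\in[\tau,\tau'],\ |\xi_i|\le h\}$ has probability $q$.

The sub-density of $\hat b_i$ on $E_i$ is at most $wp(B)/(1+w)$. It is supported in $[\tau-h,\tau'+h]$, which lies in $(0,B)$ by (4). On this interval, the sub-density of $\hat b_i$ on $\{b_i=B\}$ is at least $wp(B)/(1+w)$. Therefore
$$\mathbb P(b_i=B\mid\hat b_i)\ge\mathbb P(E_i\mid\hat b_i).$$

Fix an estimator, and let $F_i$ be the event that $(I_K)$ fails for the signal $x(b,\{i\},M)$. This event depends only on $(\hat b,b_i)$. We have $d_{\{i\}}(b,\hat b)\le h/(\tau(\tau-h))$ on $E_i$, and $d_{\{i\}}(b,\hat b)\le1/B$ when $b_i=B$. By (4) and Lemma 5.5, we can fix $M$ so large that the following holds for every value of $\hat b$: either $F_i$ occurs for $b_i=B$, or it occurs for all $b_i$ such that $E_i$ holds. In both cases,
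$$\mathbb P(F_i\mid\hat b)\ge\mathbb P(E_i\mid\hat b_i).$$
In particular $\mathbb P(F_1)\ge q$. The $F_i$ are independent given $\hat b$, and the $\hat b_i$ are independent, so
$$\mathbb P\Big(\bigcap_iF_i^c\Big)\le\mathbb E\prod_i\big(1-\mathbb P(E_i\mid\hat b_i)\big)=(1-q)^n.$$
Both claims follow, since a supremum over $b$ is at least an average. ∎

### 5.2 Proofs

**Proof of Theorem 3.1.** Write $Q=Q(K)$. For $K\ge2$ we have $c\le Q\le C\log K$, since a log-concave density has exponential tails. The function $B\mapsto B^{-1}\log(p(0)/p(B))$ is non-decreasing, so
$$p(uQ)\ge p(0)T^{-u}\quad(0\le u<1),\qquad p(uQ)\le p(0)T^{-u}\quad(u>1). \tag{5}$$
Set $\eta=(\log K)^{-1/2}$. Then $\eta\to0$, and $T^{-\eta}$ tends to zero faster than any negative power of $\log K$. We take $K$ large in what follows.

*Upper bound.* Choose
$$\omega=\eta T,\qquad \theta=T-1-2\omega,\qquad a=\frac{(1+\eta)Q}{2(\theta-1)}.$$
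By Lemma 5.3, the first term on the right of (3) is at most $(1+o(1))p(0)Q/(2K)$.

Apply Lemma 5.4 with all $v_i=0$. For $i\in D$, we have $B_i>(1+\eta)Q$ and $\Phi(B_i)\ge cB_i^{-2}$. The function $u^4T^{-u}$ decreases on $[1,\infty)$. By (5), the second term in (3) is thus at most
$$\frac{CQ^4T^{-1-\eta}}{a\omega^2}\le\frac{CQ^3T^{-\eta}}{\eta^2K}=o(Q/K).$$
Neither estimate depends on $n$, $b$ or $x$.

*Lower bound.* Apply Lemma 5.6 with
$$B=(1-\eta)Q,\qquad \tau'=\frac B{2(T+1)},\qquad \tau=(1-\eta)\tau',\qquad h=\frac{(1-3\eta)\tau'}{2T}.$$
We have $h\le\eta\tau'$, so (4) follows from $1-3\eta<(1-\eta)(1-2\eta)$. By (5), $w\le T^{-\eta}/\eta\to0$. Finally $h\sim Q/(4K)\to0$, which gives $q\sim2p(0)h\sim p(0)Q/(2K)$. ∎

**Proof of Proposition 3.2.** Take $x=(M,0,\dots,0)$ and let $M\to\infty$. Then $\sqrt R/M\to\rho_1$ and $r/M\to0$. The ratio $\sqrt L/M$ tends to $1$ if $|\hat b_1|\le\tau$, and to $|\xi_1/\hat b_1|$ otherwise. Hence $(I_K)$ fails for all large $M$ in each of the following situations:

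- $\tau>0$, $b_1=\tau(T+1)/(T+2)$ and $|\xi_1|<\tau/(T+2)$, since then $|\hat b_1|<\tau$ and $\rho_1<1/T$;
- $b_1=B>0$ and $\tau<\hat b_1<B/(T+1)$, since then $|\xi_1/\hat b_1|>T$.

By Fatou's lemma, for every $B>0$ the worst-case failure probability is at least
$$\max\Big\{\mathbb P\Big(|\xi_1|<\frac\tau{T+2}\Big),\ p(B)\Big(\frac B{T+1}-\tau\Big)\Big\}.$$
The first claim follows from the first term if $\tau>0$, and from the second if $\tau=0$.

For the second claim, keep the notation of the previous proof. If $\tau\ge(1-2\eta)Q/(T+1)$, the first term is at least $(2-o(1))p(0)Q/K$. Otherwise take $B=(1-\eta)Q$. By (5), the second term is at least $p(0)\eta QT^{\eta-1}/(T+1)$, which is of larger order than $Q/K$. ∎

**Proof of Theorem 3.3.** Write $\Lambda=\Lambda_n(K)$, and note that $\Lambda\ge\Lambda_1(1)>0$.

*Upper bound.* We show that $\mathbb P(\|\ell\|_x>T\|\rho\|_x)\le C\Lambda/K$. We may assume $T\ge7$ and $256p(0)\Lambda\le K$, since otherwise this is trivial. Take $\theta=\omega=(T-1)/3$, so that $\theta\ge\max(2,T/4)$. As $a/\theta\le32\Lambda/K$, Lemma 5.3 bounds the first term on the right of (3) by $64p(0)\Lambda/K$.

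For the second term we use Lemma 5.4, and choose $v_i$ according to the value of $B=B_i$. If $p(B)=0$, take $v_i=0$, so that $\Gamma_i=0$.

If $nTp(B)\ge1$, take $v_i=0$. The definition of $\Lambda$ with $k=\lceil1/(Tp(B))\rceil\le n$, together with $\Phi\le1$, gives
$$B^2\le\Lambda^2\Big(2+\frac{\Phi(B)}{Tp(B)}\Big). \tag{6}$$
For $i\in D$ we have $B>a\theta\ge2\Lambda$. Then (6) yields $B^2p(B)/\Phi(B)\le2\Lambda^2/T$, that is, $\Gamma_i\le\Lambda/4$.

If $0<nTp(B)<1$, take $v_i=12\Lambda/(nKp(B))$. The choice $k=n$ gives
$$(nTBp(B))^2\le\Lambda^2(1+n\Phi(B)).$$
For $i\in D$ we have $B>\theta v_i/2\ge Tv_i/8$, that is, $nTBp(B)>3\Lambda/2$. Hence $(nTBp(B))^2\le2n\Lambda^2\Phi(B)$, and
$$\Gamma_i\le\frac{nKB^2p(B)^2}{12\Lambda\Phi(B)}\le\frac\Lambda6.$$
Lemma 5.4 now bounds the second term in (3) by $(24+256\pi)\Lambda/K$.

*Lower bound.* Fix $k\le n$ and $B>0$ with $p(B)>0$. Set
$$\tau=\frac B{80T\sqrt{1+k\Phi(B)}},\qquad h=\min\Big\{\frac\tau{20T},\ \frac{k\tau p(B)}{2p(0)},\ \frac1{16p(0)}\Big\},\qquad q=\mathbb P(|\xi_1|\le h).$$
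Let $b'=(B,\dots,B)$, and let $b^{i,u}$ be obtained from $b'$ by replacing its $i$-th entry by $u$. We construct a common part of the distributions of $\hat b$ under $b'$ and under a mixture of the $b^{i,u}$.

The interval $J=[\tau-h,2\tau+h]$ lies in $(0,B)$ and has length at most $2\tau$. Put $f=2hp(0)/(k\tau)$, so that $f\le p(B)$. The function
$$\tilde p(t)=p(t-B)-f\,\mathbf 1_J(t)$$
is non-negative, and its integral is at least $1-1/(4k)$. Let $\mu$ be the measure on triples $(i,u,z)\in\{1,\dots,k\}\times[\tau,2\tau]\times\mathbb R^n$ with density
$$\frac1{k\tau}\,p(z_i-u)\,\mathbf 1\{|z_i-u|\le h\}\prod_{j\le k,\,j\ne i}\tilde p(z_j)\prod_{j>k}p(z_j-B).$$
It has the following two properties.

(a) It is bounded by the law of $(i,u,\hat b)$ when $(i,u)$ is uniform and the operator is $b^{i,u}$.

(b) Its $z$-marginal is bounded by the law of $\hat b$ under $b'$. Indeed, this marginal has density at most
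$$\sum_{i\le k}f\,\mathbf 1_J(z_i)\prod_{j\le k,\,j\ne i}\tilde p(z_j)\prod_{j>k}p(z_j-B)\le\prod_{j\le n}p(z_j-B),$$
as one sees by expanding $\prod_{j\le k}(\tilde p+f\mathbf 1_J)(z_j)$.

The total mass of $\mu$ is at least $3q/4$. Define
$$S=\sum_{j\le k,\,j\ne i}\min\{1,(z_j-B)^2/z_j^2\},\qquad G=\{S\le16k\Phi(B)\}.$$
By (2), $\int S\,d\mu\le4qk\Phi(B)$, so $\mu(G)\ge q/2$. On $G$, with $m=\{1,\dots,k\}$,
$$d_m(b',z)\le\frac{\sqrt{1+S}}B\le\frac1{20T\tau},\qquad d_m(b^{i,u},z)\le\frac{\sqrt S}B+\frac{2h}{\tau^2}\le\frac3{20T\tau}.$$
The sum of these two bounds, multiplied by $T$, is $1/(5\tau)$. On the other hand, $1/u-1/B>1/(4\tau)$.

Fix an estimator. By Lemma 5.5, at almost every point of $G$ and for all large $M$, $(I_K)$ fails for at least one of the operators $b'$ and $b^{i,u}$, with its associated signal. Fatou's lemma, (a) and (b) show that twice the worst-case failure probability is at least $\mu(G)$. Hence
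$$\Delta_n(K)\ge\frac q4\ge c\min\Big\{1,\ \frac{B\min\{1,kTp(B)\}}{K\sqrt{1+k\Phi(B)}}\Big\}.$$
It remains to take the supremum over $B$ and $k$. ∎

**Proof of Corollary 3.4.** Since $\min(1,u)\le\sqrt u$, the ratio in the definition of $\Lambda_n(K)$ is at most $\min\{B,\,B\sqrt{Tp(B)/\Phi(B)}\}$. For $B\ge1$, we have $\Phi(B)\ge\Phi(1)B^{-2}$. If $t^4p(t)$ is bounded, it follows that $\Lambda_n(K)\le CK^{1/4}$, and Theorem 3.3 gives the first claim.

Conversely, suppose that the non-decreasing sequence $(\Lambda_n(K))_n$ is bounded for some $K$. Inequality (6) applies to each $B$ with $p(B)>0$ once $n$ is large. It gives $p(B)=O(B^{-2}\Phi(B))$ as $B\to\infty$. We use this relation repeatedly, with
$$\Phi(B)=B^{-2}\int_{|t|\le B}t^2p(t)\,dt+\int_{|t|>B}p(t)\,dt.$$
From $\Phi\le1$ we get $p(B)=O(B^{-2})$, so $\Phi(B)=O(B^{-1})$. Then $p(B)=O(B^{-3})$, so $\Phi(B)=O(B^{-2}\log B)$. Then $p(B)=O(B^{-4}\log B)$, so the variance is finite and $\Phi(B)=O(B^{-2})$. Finally $p(B)=O(B^{-4})$.

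Thus, if $t^4p(t)$ is unbounded, $\Lambda_n(K)\to\infty$ for every $K$, and Theorem 3.3 gives the second claim. ∎

**Proof of Corollary 3.5.** Let $\nu'=\min(\nu,2)$. For $B\ge1$, we have $p(B)\asymp B^{-\nu-1}$ and $\Phi(B)\asymp B^{-\nu'}$. Fix $k$ and put $A_k=(kT)^{1/(\nu+1)}$.

For $B\le A_k$, the ratio defining $\Lambda_n(K)$ is of order $B/\sqrt{1+k\Phi(B)}$, which increases with $B$. For $B\ge A_k$, it is of order $kT(B^{2\nu}+kB^{2\nu-\nu'})^{-1/2}$, which decreases. Hence
$$\Lambda_n(K)\asymp\max_{k\le n}\ \min\{A_k,\ A_k^{1+\nu'/2}k^{-1/2}\}.$$
If $\nu\le3$, both entries are non-decreasing in $k$, and the maximum is at $k=n$. If $\nu>3$, the second entry decreases and meets the first at $k=K^{1/(\nu-1)}$. We obtain $\Lambda_n(K)\asymp\min\{A_n,A'\}$, where
$$A'=\begin{cases}K^{\frac1{2\nu-2}}&\text{if }\nu\ge3,\\[2pt] n^{\frac{3-\nu}{2\nu+2}}K^{\frac1{\nu+1}}&\text{if }2<\nu<3,\\[2pt] n^{\frac1{2\nu+2}}K^{\frac{\nu+2}{4\nu+4}}&\text{if }\nu<2.\end{cases}$$
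Both $A_n/K$ and $A'/K$ are decreasing powers of $K$. By Theorem 3.3, for small $\delta$ the price is of the order of the smaller of the solutions of $A_n/K=\delta$ and $A'/K=\delta$. These are the two quantities in the statement. ∎

**Proof of Theorem 4.1.** If $\ell_i\le T\rho_i$ for every $i$, Lemma 5.1 shows that $\hat x^a$ satisfies $(I_K)$ for all $x$. By independence,
$$\bar\Delta_n(K)\le1-(1-q_+)^n,\qquad q_+=\sup_{b_1}\mathbb P(\ell_1>T\rho_1).$$
The upper bounds in Theorems 3.1 and 3.3 were proved for the middle term of (3). In dimension one, they give $q_+\le C\Lambda_1(K)/K$ in general, and $q_+\le(1+o(1))p(0)Q(K)/(2K)$ in the log-concave case, for the stated values of $a$. This proves both upper bounds.

In the log-concave case, the lower bound follows from Lemma 5.6 with the parameters used for Theorem 3.1. In general, take $B>0$ with $p(B)>0$, and apply the same lemma with
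$$\tau=\frac B{16T},\qquad \tau'=2\tau,\qquad h=\frac{B\min\{1,Tp(B)\}}{256K}.$$
Each term on the right of (4) is at most $1/(8\tau)$, so (4) holds. Moreover $w\le p(0)/8$, so $q\ge c\min\{1,h\}$. Therefore
$$\bar\Delta_n(K)\ge1-(1-q)^n\ge c\min\{1,nh\}.$$
The supremum of $h$ over $B$ is at least $\Lambda_1(K)/(256K)$, which completes the proof. ∎
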